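\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}
\newcommand\tr{\mathrm{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]

\def\Q{\widetilde{Q}}
\def\X{\widehat{X}}

\title{The Berzig--Samet theorem on generalized Lyapunov equations via a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\hrule
\begin{abstract}
Let $A,B$ be $N\times N$ matrices and let $Q$ be Hermitian positive definite. Under four matrix inequalities, Berzig and Samet showed that the equation
$$
A^*XB+B^*XA=-Q
$$
has a unique positive definite solution, located this solution in an explicit order interval, and approximated it by a coupled iteration. We give a short proof of their theorem which uses no fixed point theorem and only the last of the four inequalities. Existence, uniqueness and the interval come from a single comparison argument. The error estimate follows by induction, in the spectral norm and with an explicit constant.
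\end{abstract}
\hrule

\section{Introduction}
This note concerns the generalized Lyapunov equation
\begin{equation}\label{GL}
A^*XB+B^*XA=-Q,
\end{equation}
in which $A,B$ and the positive definite matrix $Q$ are given. For its spectral theory and for direct numerical methods, see Penzl \cite{Penzl}. Berzig and Samet \cite[Theorem 3.1]{BS} rewrote Eq. (\ref{GL}) as $X=Q+\Phi(X)-\Psi(X)$, with order-preserving linear maps $\Phi$ and $\Psi$. Under the conditions (a)--(d) recalled in Section \ref{S2}, they obtained a unique positive definite solution, two-sided bounds for it, and a convergent iteration. Their proof has three parts: a contraction estimate in a weighted trace norm, in the manner of Ran and Reurings \cite{RR04}; the coupled fixed point theorem of Bhaskar and Lakshmikantham \cite{BL}; and Schauder's theorem, which gives positivity. Berzig \cite{B} applies the coupled fixed point method to a wider class of linear equations. For other Lyapunov equations, there are recent existence proofs based on Brouwer's theorem \cite{Pates} and on Perron--Frobenius theory \cite{WL}.

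Here we prove the theorem of \cite{BS} from condition (d) alone, that is, assuming that $\Psi(M)<Q<M-\Phi(M)$ for some positive definite $M$. None of the three parts above is needed. We show that every Hermitian solution of the equation with $Q$ replaced by $sQ$, $s\in\{0,1\}$, lies between $0$ and $sM$. The case $s=0$ says that the linear system is nonsingular, and the case $s=1$ locates its solution. The remaining assertions follow by induction.

The splitting, condition (d) and the conclusions are due to Berzig and Samet. Their iteration is a matrix form of the Collatz--Schr\"oder process \cite{Collatz}; see also \cite{Alefeld, Mang}. Comparison with the least admissible multiple of a strict supersolution is a classical device in the theory of $M$-matrices and of discrete maximum principles, as is deducing existence from uniqueness. For the related theory on the cone of positive semidefinite matrices, see Schneider \cite{Schneider} and Ran and Reurings \cite{RR02}. Our contribution is the short proof obtained by applying this device on both sides at once, together with the removal of conditions (a) and (b) and an explicit constant in the error estimate.

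\section{Notations and preliminaries}\label{S2}
As in \cite{BS}, $H(N)$ is the real vector space of Hermitian $N\times N$ matrices and $P(N)$ is the subset of positive definite ones. We write $X\le Y$ (resp. $X<Y$) when $Y-X$ is positive semidefinite (resp. positive definite), and $[X,Y]=\{Z\in H(N): X\le Z\le Y\}$. The largest eigenvalue of $X\in H(N)$ is $\lambda^+(X)$, and $\|\cdot\|$ is the spectral norm. Recall that $0\le X\le Y$ implies $\|X\|\le\|Y\|$.

Throughout, $A$ and $B$ are arbitrary $N\times N$ matrices, $Q\in P(N)$, and
$$
U=\frac{A-B+I}{\sqrt2},\qquad V=\frac{A+B+I}{\sqrt2},\qquad W=B-I.
$$
The linear maps $\Phi,\Psi:H(N)\to H(N)$ given by
$$
\Phi(X)=V^*XV+W^*XW,\qquad \Psi(X)=U^*XU+B^*XB
$$
preserve the order, since every map $X\mapsto C^*XC$ does. The next lemma is the reformulation used in \cite{BS}.

\begin{lemma}\label{L1}
A matrix $X\in H(N)$ solves Eq. (\ref{GL}) if and only if $X=Q+\Phi(X)-\Psi(X)$.
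\end{lemma}

\noindent{\bf Proof.} Expanding the products gives
$$
V^*XV-U^*XU=A^*XB+B^*XA+XB+B^*X,\qquad W^*XW-B^*XB=X-XB-B^*X.
$$
Hence $\Phi(X)-\Psi(X)=X+A^*XB+B^*XA$. \hfill $\square$\\

In this notation, the hypothesis of \cite[Theorem 3.1]{BS} is that some $\Q,M\in P(N)$ satisfy
\begin{enumerate}[{\rm (a)}]
\item $2(U\Q U^*+B\Q B^*)<\Q$;
\item $2(V\Q V^*+W\Q W^*)<\Q$;
\item $\Psi(M)<M-\Phi(M)$;
\item $\Psi(M)<Q<M-\Phi(M)$.
\end{enumerate}

\section{Main result}

The following statement contains Theorem 3.1 of \cite{BS}.

\begin{theorem}\label{T1}
Assume that some $M\in P(N)$ satisfies
\begin{equation}\label{H}
\Psi(M)<Q<M-\Phi(M),
\end{equation}
and put $\delta=\lambda^+\big(M^{-1/2}(Q+\Phi(M))M^{-1/2}\big)$. Then $0<\delta<1$, and the following hold.
\begin{enumerate}[{\rm (i)}]
\item Eq. (\ref{GL}) has exactly one solution $\X\in H(N)$, and $\X\in P(N)$.
\item $\X\in[Q-\Psi(M),\,Q+\Phi(M)]$.
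\item The sequences given by $X_0=0$, $Y_0=M$ and
\begin{equation}\label{iter}
X_{n+1}=Q+\Phi(X_n)-\Psi(Y_n),\qquad Y_{n+1}=Q+\Phi(Y_n)-\Psi(X_n)
\end{equation}
converge to $\X$, and for all $n\ge0$,
\begin{equation}\label{err}
\max\left\{\|X_n-\X\|,\|Y_n-\X\|\right\}\le\frac{\delta^n}{1-\delta}\max\left\{\|X_1-X_0\|,\|Y_1-Y_0\|\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
We have $X_1=Q-\Psi(M)$ and $Y_1=Q+\Phi(M)$, so (\ref{H}) gives $0<X_1\le Y_1<M$. Therefore $0<\delta<1$ and
\begin{equation}\label{key}
\Phi(M)+\Psi(M)=Y_1-X_1\le Y_1\le\delta M.
\end{equation}

\noindent{\it Step 1: the maximum principle.} Let $s\in\{0,1\}$, and suppose that $X\in H(N)$ satisfies
$$
X=sQ+\Phi(X)-\Psi(X).
$$
Since $M>0$, there is a least $t\ge0$ such that $-tM\le X\le(s+t)M$. Inserting these bounds in the right-hand side of the equation and using (\ref{key}), we get
\begin{align*}
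X&\le sY_1+t\big(\Phi(M)+\Psi(M)\big)\le(s+\delta t)M,\\
X&\ge sX_1-t\big(\Phi(M)+\Psi(M)\big)\ge-\delta tM.
\end{align*}
By minimality, $t\le\delta t$. Thus $t=0$, that is, $0\le X\le sM$.

The case $s=0$ shows that the linear map $X\mapsto X-\Phi(X)+\Psi(X)$ of the finite-dimensional space $H(N)$ is injective, hence bijective. By Lemma \ref{L1}, Eq. (\ref{GL}) has exactly one solution $\X\in H(N)$. The case $s=1$ shows that $0\le\X\le M$.

\medskip
\noindent{\it Step 2: the iteration.} The errors $D_n=\X-X_n$ and $E_n=Y_n-\X$ satisfy
\begin{equation}\label{rec}
D_{n+1}=\Phi(D_n)+\Psi(E_n),\qquad E_{n+1}=\Phi(E_n)+\Psi(D_n).
\end{equation}
By Step 1, $D_0,E_0\in[0,M]$. So (\ref{key}), (\ref{rec}) and induction give
\begin{equation}\label{box}
D_n,E_n\in[0,\delta^nM]\quad\mbox{for all }n\ge0.
\end{equation}
For $n=1$ this yields $0<X_1\le\X\le Y_1$, which completes the proof of (i) and (ii). Finally, $(1-\delta)M\le M-Y_1=Y_0-Y_1$ by (\ref{key}). Hence
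$$
\max\{\|D_n\|,\|E_n\|\}\le\delta^n\|M\|\le\frac{\delta^n}{1-\delta}\|Y_1-Y_0\|,
$$
and (iii) follows. \hfill $\square$\\

The choices $M=2Q$ and $M=I$ recover Corollaries 3.1 and 3.2 of \cite{BS}, without the requirement that $A$ and $B$ be Hermitian.

\begin{corollary}\label{C1}
The conclusions of Theorem \ref{T1} hold
\begin{enumerate}[{\rm (1)}]
\item with $M=2Q$, if $2\Phi(Q)<Q$ and $2\Psi(Q)<Q$;
\item with $M=I$, if $U^*U+B^*B<Q<I-(V^*V+W^*W)$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.} In each case the assumption is (\ref{H}) for the stated $M$. \hfill $\square$\\

We add a comment on the constant, which is not needed for Theorem \ref{T1}. The statement in \cite{BS} asserts (\ref{err}) for an unspecified $\delta\in(0,1)$. The proof there works with the norm $\|Z\|_{1,\Q}=\|\Q^{1/2}Z\Q^{1/2}\|_1$, where $\|\cdot\|_1$ is the trace norm, and with the least number $\delta_0$ such that
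\begin{equation}\label{d0}
2(U\Q U^*+B\Q B^*)\le\delta_0\Q,\qquad 2(V\Q V^*+W\Q W^*)\le\delta_0\Q.
\end{equation}
This number may be smaller than our $\delta$, but in general it cannot be used in the spectral norm estimate (\ref{err}); see Example \ref{E2}. It is valid in the weighted norm, and that estimate too can be read off from (\ref{rec}).

\begin{corollary}\label{C2}
Assume (\ref{H}), and let $\Q\in P(N)$ satisfy {\rm (a)} and {\rm (b)}. Then $0<\delta_0<1$, and (\ref{err}) holds with $\delta_0$ in place of $\delta$ and $\|\cdot\|_{1,\Q}$ in place of $\|\cdot\|$.
\end{corollary}

\noindent{\bf Proof.} Conditions (a) and (b) give $\delta_0<1$, and $\delta_0>0$ because $B$ and $W$ are not both zero. For $Z\ge0$ we have $\|Z\|_{1,\Q}=\tr(\Q Z)$, so by (\ref{d0}),
$$
\|\Phi(Z)\|_{1,\Q}=\tr\big((V\Q V^*+W\Q W^*)Z\big)\le\frac{\delta_0}{2}\|Z\|_{1,\Q},
$$
and likewise for $\Psi$. Put $e_n=\max\{\|D_n\|_{1,\Q},\|E_n\|_{1,\Q}\}$. Since $D_n,E_n\ge0$ by (\ref{box}), the relations (\ref{rec}) give $e_{n+1}\le\delta_0e_n$. By the triangle inequality,
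$$
(1-\delta_0)e_0\le e_0-e_1\le\max\left\{\|X_1-X_0\|_{1,\Q},\|Y_1-Y_0\|_{1,\Q}\right\}.
$$
Together with $e_n\le\delta_0^ne_0$, this is the claim. \hfill $\square$

\section{Numerical examples}

Both examples can be checked by hand. The first shows that (\ref{H}) is strictly weaker than (a)--(d). The second shows that $\delta_0$ cannot in general replace $\delta$ in (\ref{err}).

\begin{example}\label{E1}\rm
Take $A=-I$, $B=\frac13I$ and any $Q\in P(N)$. Then $\Phi(X)=\frac12X$ and $\Psi(X)=\frac16X$. Condition (b) becomes $\Q<\Q$, so it fails for every $\Q$. For $M=4Q$, however, (\ref{H}) reads $\frac23Q<Q<2Q$. Theorem \ref{T1} applies with $\delta=\frac34$ and places the solution $\X=\frac32Q$ in $[\frac13Q,3Q]$.
\end{example}

\begin{example}\label{E2}\rm
Take $N=2$, $B=\frac12I$ and
$$
A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\quad
Q=\begin{pmatrix}4&0\\0&36\end{pmatrix},\quad
M=\begin{pmatrix}8&0\\0&72\end{pmatrix},\quad
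\Q=\begin{pmatrix}100&0\\0&1\end{pmatrix}.
$$
A direct computation gives
$$
X_1-X_0=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad
Y_0-Y_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad
\X=\begin{pmatrix}4&2\\2&38\end{pmatrix}.
$$
The first two matrices are positive definite, so (c) and (d) hold. Both have norm $3+2\sqrt2<6$. Multiplying the left-hand sides of (a) and (b) by $\Q^{-1/2}$ on both sides, we obtain
$$
\begin{pmatrix}0.76&-0.05\\-0.05&0.75\end{pmatrix}\quad\mbox{and}\quad
\begin{pmatrix}0.76&0.05\\0.05&0.75\end{pmatrix}.
$$
Thus (a) and (b) hold, and $\delta_0\le0.81$. Now $\X-X_1=\mathrm{diag}(3,33)$, so
$$
\|X_1-\X\|=33,\qquad\mbox{whereas}\qquad
\frac{\delta_0}{1-\delta_0}\max\left\{\|X_1-X_0\|,\|Y_1-Y_0\|\right\}\le\frac{0.81}{0.19}\cdot6<26.
$$
Hence (\ref{err}) with $\delta_0$ in place of $\delta$ fails at $n=1$. By Theorem \ref{T1}, it holds for all $n$ with $\delta=(65+2\sqrt{10})/72$.
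\end{example}

\begin{thebibliography}{99} {\footnotesize

\bibitem{Alefeld}
G. Alefeld, \textit{\"Uber die aus monoton zerlegbaren Operatoren gebildeten Iterationsverfahren}, Computing 6 (1970) 161--172.

\bibitem{B}
M. Berzig, \textit{Solving a class of matrix equations via the Bhaskar--Lakshmikantham coupled fixed point theorem}, Appl. Math. Lett. 25 (2012) 1638--1643.

\bibitem{BS}
M. Berzig and B. Samet, \textit{Existence of positive solutions for generalized Lyapunov equations via a coupled fixed point theorem}, arXiv:1203.1821 (2012).

\bibitem{BL}
T.G. Bhaskar and V. Lakshmikantham, \textit{Fixed point theorems in partially ordered metric spaces and applications}, Nonlinear Anal. 65 (2006) 1379--1393.

\bibitem{Collatz}
L. Collatz, \textit{Funktionalanalysis und numerische Mathematik}, Grundlehren der mathematischen Wissenschaften 120, Springer-Verlag, Berlin, 1964.

\bibitem{Mang}
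O.L. Mangasarian, \textit{Convergent generalized monotone splitting of matrices}, Math. Comp. 25 (1971) 649--653.

\bibitem{Pates}
R. Pates, \textit{Lyapunov equations: a (fixed) point of view}, arXiv:2406.07324 (2024).

\bibitem{Penzl}
T. Penzl, \textit{Numerical solution of generalized Lyapunov equations}, Adv. Comput. Math. 8 (1998) 33--48.

\bibitem{RR02}
A.C.M. Ran and M.C.B. Reurings, \textit{The symmetric linear matrix equation}, Electron. J. Linear Algebra 9 (2002) 93--107.

\bibitem{RR04}
A.C.M. Ran and M.C.B. Reurings, \textit{A fixed point theorem in partially ordered sets and some applications to matrix equations}, Proc. Amer. Math. Soc. 132 (2004) 1435--1443.

\bibitem{Schneider}
H. Schneider, \textit{Positive operators and an inertia theorem}, Numer. Math. 7 (1965) 11--17.

\bibitem{WL}
D. Wu and Y. Lin, \textit{Lyapunov and Riccati equations from a positive system perspective}, arXiv:2511.17243 (2025).

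}
\end{thebibliography}
\end{document}
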